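\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=0.9in]{geometry}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{ass}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\bbF}{\mathbb F}
\newcommand{\bbG}{\mathbb G}
\newcommand{\mcA}{\mathcal A}
\newcommand{\mcC}{\mathcal C}
\newcommand{\mcD}{\mathcal D}
\newcommand{\mcF}{\mathcal F}
\newcommand{\mcG}{\mathcal G}
\newcommand{\mcI}{\mathcal I}
\newcommand{\mcL}{\mathcal L}
\newcommand{\mcM}{\mathcal M}
\newcommand{\mcS}{\mathcal S}
\newcommand{\mcT}{\mathcal T}
\newcommand{\mcU}{\mathcal U}
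\newcommand{\veca}{\mathbf a}
\newcommand{\vecb}{\mathbf b}
\newcommand{\ett}{\mathbf 1}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{A Short Proof of Existence for the Finite Horizon\\ Optimal Switching Problem with Random Lag}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Perninge's theorem on optimal switching with random lag and component failure: the associated system of Snell envelopes has a unique solution, and this solution yields the value and an optimal control. As in the original, the data are adapted to a Brownian filtration, the rewards are square integrable, the transition intensities are bounded, and the switching costs are continuous, non-negative and admit no free loop. We reduce optimal stopping along the operation mode to the Brownian filtration. A single convexity inequality then gives both uniform convergence of the Picard iteration and uniqueness.
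\end{abstract}

\section{Introduction}
In an optimal switching problem an operator moves a system between finitely many modes. She collects a reward that depends on the current mode and pays for each move. The problem goes back to the valuation of natural resources in~\cite{Brennan}, and has been applied to the scheduling of power plants in~\cite{CarmLud}. In a non-Markovian setting, the case of two modes was solved in~\cite{HamJean} and that of several modes in~\cite{DHP}. The method of~\cite{DHP} has two parts. A verification theorem extracts an optimal control from a system of interconnected Snell envelopes, and a Picard iteration shows that the system has a solution. Later extensions include signed switching costs~\cite{Martyr} and dynamics driven by marked point processes~\cite{Foresta}.

Interventions that take effect after a deterministic delay are studied in, among others, \cite{OksSul,Bruder,LimFeed,HamHdh}. Perninge~\cite{Per} introduced a switching problem in which the delay is random. There are $n$ production units, and the operator chooses a \emph{switching mode} in $\mcI:=\{0,1\}^n$ that says which of them should run. Their actual condition is the \emph{operation mode} $\alpha^u$, with values in $\mcA:=\{-1,0,1\}^n$ (failed, off, running). It jumps with intensities that depend on the switching mode and on the times at which the units were turned on. A control $u=(\tau_1,\ldots,\tau_N;\beta_1,\ldots,\beta_N)$ earns
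\begin{equation}\label{eq:J}
J(u):=\E\bigg[\int_0^T\psi_{\alpha^u_r}(r,\theta^u_r)dr+\Upsilon_{\alpha^u_T}(\theta^u_T)-\sum_{j=1}^Nc_{\beta_{j-1},\beta_j}(\tau_j)\bigg],
\end{equation}
where $\theta^u$ records how long each unit has been running. The main result of~\cite{Per} (Theorems 3.3 and 4.6 there) is that the corresponding system of Snell envelopes has a unique solution, called a verification family, and that this family defines a maximizer of $J$.

The difficulty is that the system is indexed by a continuum and has to be evaluated at random indices. In~\cite{Per} this is handled by separate continuity estimates for each Picard iterate in each of three variables. The iterates are identified with control problems having a bounded number of switches, and left continuity of the limit is shown by contradiction. Related schemes are used for rewards with memory in~\cite{PerMem} and for robust impulse control in~\cite{PerRob}.

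We prove the same result, with all the regularity asserted in~\cite{Per}, from two observations. First, the value of an optimal stopping problem along the operation mode is a jointly continuous random field in the Brownian filtration, evaluated at the current state (Proposition~\ref{prop:stop}). The Picard iteration therefore takes place in a Banach space of continuous fields, where random indices cause no trouble. Second, the iteration forgets its starting point, uniformly in the index (Lemma~\ref{lem:comp}). This gives existence, continuity and uniqueness at once. Controls enter only in a final telescoping sum. From the theory of optimal stopping we use only the classical theorem for one continuous obstacle~\cite{EKPPQ}.

Both observations have ancestors. Treating a problem with finitely many jumps through Brownian problems indexed by the jump data is the idea of~\cite{Pham,KharLim}, and describing the state by a flow and jump maps is standard for piecewise deterministic processes~\cite{Davis}. Lemma~\ref{lem:comp} adapts the concavity argument of Hanouzet and Joly~\cite{HanJoly} for quasi-variational inequalities. The adaptation is needed because our rewards are unbounded and a single switch may be free. The iteration and the form of the optimal control are those of~\cite{DHP,Per}.

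Section~\ref{sec:prel} states the model, including the meaning of the transition intensities at random starting points, and solves the stopping problem. Section~\ref{sec:ver} contains the convexity inequality and the verification theorem. Section~\ref{sec:exist} completes the proof of the main result, Theorem~\ref{thm:main}. We do not revisit the Markovian special case in Section 5 of~\cite{Per}, or the remarks made there on non-Brownian filtrations.

\section{Preliminaries}\label{sec:prel}
Fix $T\in(0,\infty)$ and let $m:=2^n$. Inequalities, minima, positive parts and products of vectors are taken coordinatewise, and $[0,T]^{\vecb}:=\prod_i[0,b_iT]$. The state space is
\[
E:=\big\{x=(\nu,z,\veca,\vecb):\ \veca\in\mcA,\ \vecb\in\mcI,\ \veca\le\vecb,\ \nu\in[0,T]^{\vecb},\ z\in[0,T]^{\veca^+}\big\},
\]
a finite disjoint union of compact boxes. Here $\nu$ holds the activation times and $z$ the running times. We put $\mcD:=[0,T]\times E$, and always write $p=(t,x)=(t,\nu,z,\veca,\vecb)$ for its points. The state can change in three ways.
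\begin{itemize}
\item The passage of time takes $p$ to $\phi_s(p):=(\nu,(z+(s-t)^+\veca^+)\wedge T\veca^+,\veca,\vecb)$ at time $s\in[0,T]$.
\item A transition of the operation mode takes $x$ to $\Gamma_{\veca'}x:=(\nu,z\wedge T(\veca')^+,\veca',\vecb)$. The set $\mcA(x)$ of possible targets consists of the $\veca'\in\mcA\setminus\{\veca\}$ such that $\veca'\le\vecb$, $|a_i'|\ge|a_i|$ for all $i$, and $a_i'=a_i$ whenever $a_i\in\{-1,-b_i\}$.
\item A switch to $\beta\in\mcI$ at time $t$ takes $x$ to $\Sigma_\beta(t,x):=(\beta\nu+t(\beta-\vecb)^+,z\wedge T\beta,\veca\wedge\beta,\beta)$.
\end{itemize}
These maps are continuous. Moreover, $\Sigma_\vecb(t,x)=x$, and $\phi_r(p)=\phi_r(s,\phi_s(p))$ for $t\le s\le r$.

Let $(\Omega,\mcG,\bbG,\Prob)$ be a complete filtered probability space satisfying the usual conditions. It carries a multidimensional Brownian motion $B$ with augmented natural filtration $\bbF\subset\bbG$. We use the following notation.
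\begin{itemize}
\item $\mcT_s$ is the set of $\bbG$-stopping times with values in $[s,T]$, and $\mcT:=\mcT_0$.
\item $\mcS^2_e$ is the set of non-negative, $\bbG$-adapted, c\`adl\`ag processes $Y$ with $\sup_sY_s\in L^2$ such that $\E[Y_{\gamma_l}]\to\E[Y_\gamma]$ whenever $\gamma_l\uparrow\gamma$ in $\mcT$.
\item For a random function $f$, the random variable $\|f\|$ is the supremum of $|f|$ over its domain.
\item For a compact metric space $\Pi$, $\mcC(\Pi)$ is the set of $\bbF$-adapted random fields $f$ on $[0,T]\times\Pi$ with jointly continuous paths and $\|f\|\in L^2$. It is a Banach space with norm $\E[\|f\|^2]^{1/2}$.
\end{itemize}

The data are the rewards $\psi(r,x):=\psi_\veca(r,z)$ and $\Upsilon(x):=\Upsilon_\veca(z)$, the switching costs $c_{\vecb,\vecb'}(r)$, and the transition rates $\lambda^{\nu,\vecb}_{\veca,\veca'}(r)$ for $\veca'\in\mcA(x)$. The reward available after time $t$ is at most
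\[
R_t:=\int_t^T\sup_{x\in E}|\psi(r,x)|dr+\|\Upsilon\|.
\]

\begin{ass}\label{ass:data}
The following hold, with the pathwise statements valid outside a single null set.
\begin{enumerate}[(i)]
\item $\psi$ is $\bbF$-progressively measurable, $\Upsilon$ is $\mcF_T$-measurable, both are continuous in $z$, and $R_0\in L^2$.
\item Each $c_{\vecb,\vecb'}$ is non-negative, continuous and $\bbF$-adapted, with $\|c_{\vecb,\vecb'}\|\in L^2$. There is an $\epsilon>0$ such that $c_{\vecb_1,\vecb_2}(t_1)+\cdots+c_{\vecb_k,\vecb_1}(t_k)\ge\epsilon$ for all $k\ge1$, $\vecb_1,\ldots,\vecb_k\in\mcI$ and $0\le t_1\le\cdots\le t_k\le T$.
\item $\Upsilon(x)\ge\Upsilon(\Sigma_\beta(T,x))-c_{\vecb,\beta}(T)$ for all $x\in E$ and $\beta\in\mcI$.
\item The rates are $\bbF$-progressively measurable, continuous in $\nu$, and take values in a fixed interval $[0,K_\lambda]$.
\end{enumerate}
\end{ass}

This is slightly weaker than Assumption 2.1 of~\cite{Per}, which requires Lipschitz continuity in (i) and (iv) and strict inequality in (iii). (There the bound on the rates holds $d\Prob\otimes dr$-a.e.; truncating at $K_\lambda$ makes it hold everywhere.) Any $m$ consecutive switches contain a loop, so (ii) implies that
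\begin{equation}\label{eq:loop}
\text{any $k$ consecutive switches cost at least }\epsilon\lfloor k/m\rfloor.
\end{equation}

Put $q_{\veca'}(r,x):=\ett_{[r>\max_i\nu_i]}\lambda^{\nu,\vecb}_{\veca,\veca'}(r)$ for $\veca'\in\mcA(x)$, and $q_{\veca'}(r,x):=0$ otherwise. Then $\sum_{\veca'}q_{\veca'}\le\Lambda:=3^nK_\lambda$. If the system starts from $p\in\mcD$ and is left alone, the operation mode is an $\mcA$-valued chain $A^p$ and the state is
\[
X^p_s:=(\nu,\theta^p_s,A^p_s,\vecb),\qquad\theta^p_s:=\Big(z+\int_t^{s\vee t}(A^p_r)^+dr\Big)\wedge T(A^p_s)^+.
\]
We call $p=(t,x)$ a \emph{random starting point} if $t\in\mcT$ and $x$ is $\mcG_t$-measurable.

\begin{ass}\label{ass:model}
$B$ is a $\bbG$-Brownian motion. For each random starting point $p$, the process $A^p$ is c\`adl\`ag, equal to $\veca$ on $[0,t]$ and $\bbG$-adapted from time $t$ on. For each $\veca'\in\mcA$, the process counting its jumps to $\veca'$ has $\bbG$-intensity $\ett_{[r>t]}q_{\veca'}(r,X^p_r)$.
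\end{ass}

\begin{rem}
Assumption~\ref{ass:model} spells out what it means for the chains to have the given rates. It is implicit in~\cite{Per}, where the controlled process is defined by restarting the chains at random points, the rates are used conditionally on $\mcG_t$, and Brownian data are conditioned on $\mcF_t$ and $\mcG_t$ interchangeably. The usual construction, by thinning a Poisson random measure independent of $B$, satisfies it. We need nothing else about the joint law of the chains.
\end{rem}

Each coordinate of $A^p$ can only advance in the order $0,1,-1$, so $A^p$ jumps at most $2n$ times. The state $X^p$ follows $\phi$ between the jumps and is transformed by $\Gamma$ at the jumps. For a field $f$ on $\mcD$ define
\begin{align*}
\mcL f(r,x)&:=\sum_{\veca'\in\mcA(x)}q_{\veca'}(r,x)\big(f(r,\Gamma_{\veca'}x)-f(r,x)\big),\\
\mcM f(r,x)&:=\max_{\beta\in\mcI}\big\{f(r,\Sigma_\beta(r,x))-c_{\vecb,\beta}(r)\big\}.
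\end{align*}
If $f\in\mcC(E)$, then $f(r,\Gamma_{\veca'}X^p_{r-})-f(r,X^p_{r-})$ is predictable on $(t,T]$ and dominated by $2\|f\|$. The definition of intensity therefore gives, for $\rho\le\tau$ in $\mcT$,
\begin{equation}\label{eq:compens}
\E\bigg[\sum_{\rho<r\le\tau}\big(f(r,X^p_r)-f(r,X^p_{r-})\big)-\int_\rho^\tau\ett_{[r>t]}\mcL f(r,X^p_r)dr\,\Big|\,\mcG_\rho\bigg]=0.
\end{equation}

The set $\mcU$ of controls consists of the $u=(\tau_1,\ldots,\tau_N;\beta_1,\ldots,\beta_N)$, where $\tau_1\le\tau_2\le\cdots$ are $\bbG$-stopping times with values in $[0,T]\cup\{\infty\}$, $N$ is the number of finite ones, and $\beta_j\in\mcI\setminus\{\beta_{j-1}\}$ is $\mcG_{\tau_j}$-measurable. Let $\tau_0:=0$, $\beta_0:=0$, $p_0:=(0,0,0,0,0)$ and $\sigma_j:=\tau_j\wedge T$. A control defines random starting points $p_j:=(\sigma_j,x_j)$, $j\geq 1$, by
\[
x_j:=\Sigma_{\beta_j}\big(\sigma_j,X^{p_{j-1}}_{\sigma_j}\big)\quad\text{if }j\le N,\qquad x_j:=X^{p_{j-1}}_T\quad\text{if }j>N.
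\]
The controlled state is $X^u_s:=X^{p_j}_s$ for $\tau_j\le s<\tau_{j+1}$. Its second and third components are the processes $\theta^u$ and $\alpha^u$ in~\eqref{eq:J}. By~\eqref{eq:loop}, $J(u)=-\infty$ unless $N<\infty$ a.s.

\medskip
\noindent\textbf{Problem 1.} Maximize $J$ over $\mcU$.
\medskip

\begin{rem}\label{rem:pos}
Subtracting $\min_x\psi(r,x)$ from $\psi$ and $\min_x\Upsilon(x)$ from $\Upsilon$ preserves the assumptions and changes $J$ by a constant. As in~\cite{Per}, we therefore take $\psi\ge0$ and $\Upsilon\ge0$ from now on.
\end{rem}

\subsection{The Snell envelope}
We use the following classical result. It is Theorem 5.2 together with Proposition 2.3 of~\cite{EKPPQ}, for the zero driver.

\begin{thm}\label{thm:snell}
Let $U$ be a continuous $\bbF$-adapted process with $\|U\|\in L^2$, and let $\zeta\in L^2(\mcF_T)$ satisfy $\zeta\ge U_T$. The Snell envelope
\[
Z_s:=\esssup_{\tau}\E\big[\ett_{[\tau<T]}U_\tau+\ett_{[\tau=T]}\zeta\,\big|\,\mcF_s\big],
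\]
where $\tau$ ranges over the $\bbF$-stopping times with values in $[s,T]$, has a continuous version. It decomposes as $Z=Z_0+M-K$, where $M$ is a square integrable martingale given by a stochastic integral against $B$, and $K$ is continuous, adapted and non-decreasing with $K_0=0$ and $\int_0^T(Z_s-U_s)dK_s=0$.
\end{thm}

The envelope is $1$-Lipschitz in the data, so it depends continuously on a parameter. This in turn allows the parameter to be random.

\begin{lem}\label{lem:param}
Let $U\in\mcC(\Pi)$, and let $\zeta$ be a continuous $\mcF_T$-measurable field on $\Pi$ with $\|\zeta\|\in L^2$ and $\zeta\ge U(T,\cdot)$. There is a $Z\in\mcC(\Pi)$ such that, for each $\pi\in\Pi$, $Z(\cdot,\pi)$ is the Snell envelope of $(U(\cdot,\pi),\zeta(\pi))$. If $\rho\le\tau$ belong to $\mcT$ and $\pi$ is a $\mcG_\rho$-measurable random element of $\Pi$, then
\begin{equation}\label{eq:param}
Z(\rho,\pi)\ge\E[Z(\tau,\pi)\,|\,\mcG_\rho],
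\end{equation}
with equality if $Z(\cdot,\pi)>U(\cdot,\pi)$ on $[\rho,\tau)$.
\end{lem}

\begin{proof}
Let $w_h$ be the supremum of $|U(s,\pi)-U(s,\pi')|+|\zeta(\pi)-\zeta(\pi')|$ over all $s$ and all $\pi,\pi'$ at distance at most $h$. For each such pair the continuous envelopes satisfy
\[
\sup_s|Z(s,\pi)-Z(s,\pi')|\le\sup_s\E[w_h|\mcF_s]\quad\text{a.s.}
\]
As $h\downarrow0$ the right side tends to $0$ in $L^2$, by dominated convergence and Doob's inequality. Being monotone in $h$, it also tends to $0$ a.s. Hence the envelopes with $\pi$ in a countable dense set extend to a jointly continuous field $Z$. The same estimate shows that $Z(\cdot,\pi)$ is the envelope for every $\pi$. Also $\|Z\|\le\sup_s\E[\|U\|+\|\zeta\|\,|\,\mcF_s]\in L^2$.

Now let $\pi$ be random, and choose finitely valued $\mcG_\rho$-measurable $\pi_l\to\pi$. The process $M$ in Theorem~\ref{thm:snell} is a $\bbG$-martingale. Optional sampling on each level set of $\pi_l$ gives~\eqref{eq:param} for $\pi_l$. It gives equality when $\tau$ is replaced by
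\[
\tau_l:=\tau\wedge\inf\{s\ge\rho:Z(s,\pi_l)=U(s,\pi_l)\},
\]
since $K$ is constant on $[\rho,\tau_l]$. If $Z(\cdot,\pi)>U(\cdot,\pi)$ on $[\rho,\tau)$, then on any compact subinterval the same holds with $\pi_l$ for all large $l$, so $\tau_l\to\tau$. Both claims follow by dominated convergence.
\end{proof}

\subsection{Optimal stopping along the operation mode}
Given a field $g$ on $\mcD$, the reward for running the uncontrolled system from $s$ and stopping at $\tau$ is
\[
G^p_{s,\tau}(g):=\int_s^\tau\psi(r,X^p_r)dr+\ett_{[\tau<T]}g(\tau,X^p_\tau)+\ett_{[\tau=T]}\Upsilon(X^p_T).
\]
We solve this stopping problem in the filtration $\bbF$, by replacing the jumps with their compensator.

\begin{prop}\label{prop:stop}
Let $g\in\mcC(E)$ satisfy $g(T,\cdot)\le\Upsilon$. There is a $V\in\mcC(\mcD)$ for which
\begin{equation}\label{eq:Y}
v(t,x):=V(t,(t,x))\qquad\text{and}\qquad Y^p_s:=\ett_{[s<t]}V(s,p)+\ett_{[s\ge t]}v(s,X^p_s)
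\end{equation}
have the following properties.
\begin{enumerate}[(i)]
\item $v\ge g$ and $v(T,\cdot)=\Upsilon$.
\item Let $\rho\le\tau$ belong to $\mcT$, and let $p$ be either deterministic or a random starting point with $t\le\rho$. Then
\[
Y^p_\rho\ge\E\Big[\int_\rho^\tau\psi(r,X^p_r)dr+Y^p_\tau\,\Big|\,\mcG_\rho\Big],
\]
with equality if $Y^p_s>g(s,X^p_s)$ for all $s\in[\rho,\tau)$.
\item $Y^p_s=\esssup_{\tau\in\mcT_s}\E[G^p_{s,\tau}(g)|\mcG_s]$ for all $p\in\mcD$ and $s\in[0,T]$.
\end{enumerate}
\end{prop}

\begin{proof}
\textbf{Step 1} (Construction). For $f\in\mcC(E)$ put
\[
F(s,p):=\int_0^s\big(\psi+\ett_{[r>t]}\mcL f\big)(r,\phi_r(p))\,dr.
\]
The integrand is continuous at $p$ unless $r\in\{t,\max_i\nu_i\}$, and $\|F\|\le R_0+2\Lambda T\|f\|$. So $F\in\mcC(\mcD)$ by dominated convergence. Let $Z$ be given by Lemma~\ref{lem:param} for
\[
U(s,p):=F(s,p)+g(s,\phi_s(p)),\qquad\zeta(p):=F(T,p)+\Upsilon(\phi_T(p)).
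\]
Set $V:=Z-F$ and $\Theta f(t,x):=V(t,(t,x))$. This defines a map $\Theta:\mcC(E)\to\mcC(E)$. Writing $|f|_r:=\sup_x|f(r,x)|$ and comparing rewards, we get
\[
|\Theta f-\Theta f'|_t\le2\Lambda\,\E\Big[\int_t^T|f-f'|_r\,dr\,\Big|\,\mcF_t\Big].
\]
By induction, $|\Theta^kf-\Theta^kf'|_t\le\frac{(2\Lambda(T-t))^k}{k!}\E[\|f-f'\|\,|\,\mcF_t]$. By Doob's inequality some power of $\Theta$ is a contraction, so $\Theta$ has a fixed point $v$. From now on $F,U,Z,V$ are those built from $f=v$.

We have $V(s,p)\ge g(s,\phi_s(p))$ and $V(T,p)=\Upsilon(\phi_T(p))$, which gives (i). For $s\ge t$, the flow property of $\phi$ shows that $V(s,p)$ and $V(s,(s,\phi_s(p)))$ are essential suprema of the same random variables. Thus
\begin{equation}\label{eq:flow}
V(s,p)=v(s,\phi_s(p)),\qquad s\ge t.
\end{equation}
By continuity, all these relations hold simultaneously outside one null set.

\textbf{Step 2} (Proof of (ii) and (iii)). We drop the superscript $p$. Let $\rho_0:=\rho$, and let $\rho_{j+1}$ be the minimum of $\tau$ and the first jump time of $A$ after $\rho_j$. Then $\rho_{2n+1}=\tau$. If $A$ has jumped in $[0,\rho_j]$, let $\pi_j:=(r,X_r)$, where $r$ is the last such jump time. Otherwise let $\pi_j:=p$. Then $\pi_j$ is $\mcG_{\rho_j}$-measurable, and by~\eqref{eq:flow}
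\[
X_s=\phi_s(\pi_j)\quad\text{and}\quad Y_s=V(s,\pi_j)=Z(s,\pi_j)-F(s,\pi_j),\qquad s\in[\rho_j,\rho_{j+1}).
\]
Adding the increments of $Y$ over these intervals and its jumps at their ends gives
\begin{align*}
Y_\tau-Y_\rho+\int_\rho^\tau\psi(r,X_r)dr&=\sum_{j=0}^{2n}\big(Z(\rho_{j+1},\pi_j)-Z(\rho_j,\pi_j)\big)\\
&\quad+\sum_{\rho<r\le\tau}\big(v(r,X_r)-v(r,X_{r-})\big)-\int_\rho^\tau\ett_{[r>t]}\mcL v(r,X_r)dr.
\end{align*}
Given $\mcG_\rho$, the second line has mean zero by~\eqref{eq:compens}, and each term of the first sum has non-positive mean by Lemma~\ref{lem:param}. On $[\rho_j,\rho_{j+1})$ we have $(Z-U)(s,\pi_j)=Y_s-g(s,X_s)$, so the lemma also gives the case of equality. This proves (ii).

Since $Y_s\ge g(s,X_s)$ and $Y_T=\Upsilon(X_T)$, (ii) yields $Y_s\ge\E[G_{s,\tau}(g)|\mcG_s]$ for all $\tau\in\mcT_s$. For $\tau=T\wedge\inf\{r\ge s:Y_r=g(r,X_r)\}$ we have equality, because $Y_\tau=g(\tau,X_\tau)$ on $\{\tau<T\}$ by right continuity. This proves (iii).
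\end{proof}

\section{A verification theorem}\label{sec:ver}
The following is Definition 3.1 of~\cite{Per} in our notation. For $e=(e_1,e_2)\in\R^n\times\R^n$ we write $x\oplus e:=((\nu+e_1)^+\wedge T\vecb,(z+e_2)^+\wedge T\veca^+,\veca,\vecb)$.

\begin{defn}\label{def:vf}
A family $(Y^p)_{p\in\mcD}$ of c\`adl\`ag supermartingales, with diagonal\footnote{The diagonal is evaluated at random points in d), so it is understood to be jointly measurable.} $y(t,x):=Y^{(t,x)}_t$, is a \emph{verification family} if:
\begin{enumerate}[a)]
\item $Y^p\in\mcS^2_e$ for all $p\in\mcD$, and $y(\cdot,x)\in\mcS^2_e$ for all $x\in E$;
\item $\sup_{p,s}|Y^p_s|\in L^2$;
\item $w(e):=\sup_{(t,x)\in\mcD}|y(t,x\oplus e)-y(t,x)|$ tends to $0$ in $L^2$ as $e\to0$;
\item $Y^p_s=\esssup_{\tau\in\mcT_s}\E[G^p_{s,\tau}(\mcM y)|\mcG_s]$ for all $p\in\mcD$ and $s\in[0,T]$.
\end{enumerate}
\end{defn}

By d), a verification family is determined by its diagonal, and the diagonal is a fixed point of
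\[
\Psi f(t,x):=\esssup_{\tau\in\mcT_t}\E\big[G^{(t,x)}_{t,\tau}(\mcM f)\,\big|\,\mcG_t\big].
\]
Consider the closed set $\mcC_+:=\{f\in\mcC(E):f\ge0,\ f(T,\cdot)\le\Upsilon\}$. If $f\in\mcC_+$, then $\mcM f\in\mcC(E)$, and $\mcM f(T,\cdot)\le\Upsilon$ by Assumption~\ref{ass:data}(iii). Proposition~\ref{prop:stop} with $g=\mcM f$ then provides a version $v$ of $\Psi f$ in $\mcC_+$; it is non-negative since $\tau=T$ is allowed. Thus $\Psi$ maps $\mcC_+$ into itself.

Uniqueness is claimed in a larger class than $\mcC_+$. We call a $\bbG$-adapted field $f\ge0$ on $\mcD$ \emph{regular} if $\|f\|\in L^2$ and, outside one null set, $f(t_l,x_l)\to f(t,x)$ whenever $(t_l,x_l)\to(t,x)$ with $t_l\ge t$.

\begin{lem}\label{lem:reg}
The diagonal of a verification family is regular.
\end{lem}

\begin{proof}
By a) and b) it suffices to show that $y$ is a.s.\ uniformly continuous in $x$, uniformly in $t$. Identify one of the boxes of $E$ with $[0,T]^d$, equipped with the maximum norm, and let $|x-x'|\le h\le T$. For every $x''$ in the box, $|y(t,x)-y(t,x')|\le w(x''-x)+w(x''-x')$. The points $x''$ within $h$ of $x$ fill a volume of at least $h^d$. Averaging over them gives
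\[
\sup_t\sup_{|x-x'|\le h}|y(t,x)-y(t,x')|\le2h^{-d}\int_{[-2h,2h]^d}w(e)\,de.
\]
By c), the right side tends to $0$ in $L^1$ as $h\downarrow0$. The left side is monotone in $h$, so it tends to $0$ a.s.
\end{proof}

The next lemma is the key to the proof. When we subtract $1-\delta$ times one iterate from another, a fraction $\delta$ of each switching cost is left over. By~\eqref{eq:loop}, these fractions add up and eventually absorb any initial discrepancy.

\begin{lem}\label{lem:comp}
Let $(f_k)_{k\ge0}$ and $(f'_k)_{k\ge0}$ be regular fields with $f_{k+1}=\Psi f_k$ and $f'_{k+1}=\Psi f'_k$. Let $\eta\in L^2$ be non-negative with $f_0(t,x)\le\E[\eta|\mcG_t]$ for all $(t,x)$. Then, for all $\delta\in(0,1]$, $k\ge0$ and $(t,x)\in\mcD$,
\begin{equation}\label{eq:comp}
f_k(t,x)-(1-\delta)f'_k(t,x)\le\E\big[\delta R_0+(\eta-\delta\epsilon\lfloor k/m\rfloor)^+\,\big|\,\mcG_t\big]\quad\text{a.s.}
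\end{equation}
In particular, for $k\ge1$,
\begin{equation}\label{eq:forget}
f_k(t,x)-f'_k(t,x)\le\E[\eta_k|\mcG_t],\quad\text{where}\quad\eta_k:=\frac{R_0}{\sqrt k}+\Big(\eta-\frac{\epsilon\lfloor k/m\rfloor}{\sqrt k}\Big)^+\to0\ \text{ in }L^2.
\end{equation}
\end{lem}

\begin{proof}
For each $\omega$, let $C_k(t,\vecb)$ be the least total cost of $k$ consecutive switches that start from $\vecb$ and are made at ordered times in $[t,T]$, with repeated modes allowed. Then $C_0=0$, $C_k$ is continuous and non-decreasing in $t$, and $C_{k+1}(t,\vecb)\le c_{\vecb,\beta}(s)+C_k(s,\beta)$ for $t\le s$. Put
\[
H_k(t,\vecb):=\delta R_t+(\eta-\delta C_k(t,\vecb))^+,
\]
which is non-increasing in $t$. Since $a^+-c\le(a-c)^+$ for $c\ge0$, we have
\begin{equation}\label{eq:H}
\delta(R_t-R_s)+H_k(s,\beta)-\delta c_{\vecb,\beta}(s)\le H_{k+1}(t,\vecb),\qquad t\le s\le T.
\end{equation}
Let $D_k:=f_k-(1-\delta)f'_k$. By~\eqref{eq:loop}, inequality~\eqref{eq:comp} follows once we show that
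\begin{equation}\label{eq:ind}
D_k(t,x)\le\E[H_k(t,\vecb)|\mcG_t]\quad\text{a.s., for each }(t,x)\in\mcD.
\end{equation}
For $k=0$ this follows from the hypothesis on $f_0$.

Suppose that~\eqref{eq:ind} holds for $k$. Let $\tau\in\mcT$, and let $\xi$ be a $\mcG_\tau$-measurable state with a fixed switching mode $\beta$. Choose finitely valued stopping times $\tau_l\downarrow\tau$ and finitely valued $\mcG_\tau$-measurable $\xi_l\to\xi$ with the same switching mode. Then $D_k(\tau_l,\xi_l)\le\E[H_k(\tau,\beta)|\mcG_{\tau_l}]$. Conditioning on $\mcG_\tau$ and using regularity, we obtain
\begin{equation}\label{eq:indstop}
D_k(\tau,\xi)\le\E[H_k(\tau,\beta)|\mcG_\tau].
\end{equation}
Now fix $p=(t,x)$ and $\tau\in\mcT_t$, and put $\Delta:=G^p_{t,\tau}(\mcM f_k)-(1-\delta)G^p_{t,\tau}(\mcM f'_k)$. On $\{\tau=T\}$ we have $\Delta\le\delta R_t\le H_{k+1}(t,\vecb)$. On $\{\tau<T\}$ we use the maximizer of $\mcM f_k$ as a candidate in $\mcM f'_k$, and find
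\[
\Delta\le\delta(R_t-R_\tau)+\max_{\beta\in\mcI}\big\{D_k(\tau,\Sigma_\beta(\tau,X^p_\tau))-\delta c_{\vecb,\beta}(\tau)\big\}\le\E[H_{k+1}(t,\vecb)|\mcG_\tau].
\]
The last step uses~\eqref{eq:indstop}, \eqref{eq:H} and the $\mcG_\tau$-measurability of $R_t-R_\tau$. It follows that
\[
\E[G^p_{t,\tau}(\mcM f_k)|\mcG_t]\le(1-\delta)f'_{k+1}(t,x)+\E[H_{k+1}(t,\vecb)|\mcG_t].
\]
Taking the essential supremum over $\tau$ gives~\eqref{eq:ind} for $k+1$.

Finally, \eqref{eq:forget} follows by taking $\delta=k^{-1/2}$ and using $f'_k\ge0$ and dominated convergence.
\end{proof}

\begin{thm}\label{thm:ver}
Suppose that $y\in\mcC_+$ satisfies $\Psi y=y$, and let $(Y^p)_{p\in\mcD}$ be the family~\eqref{eq:Y} for $g=\mcM y$. Then $(Y^p)$ is a verification family with diagonal $y$, and it is the only verification family up to indistinguishability. Furthermore:
\begin{enumerate}[(i)]
\item $Y^{p_0}_0=\sup_{u\in\mcU}J(u)$.
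\item Define a control $u^*$, with starting points $p^*_j$, recursively by
\[
\tau^*_j:=\inf\big\{s\in[\tau^*_{j-1},T):\ Y^{p^*_{j-1}}_s=\mcM y\big(s,X^{p^*_{j-1}}_s\big)\big\},\qquad\inf\emptyset:=\infty,
\]
and by letting $\beta^*_j$ be any $\mcG_{\tau_j^*}$-measurable maximizer in $\mcM y(\tau^*_j,X^{p^*_{j-1}}_{\tau^*_j})$ when $\tau_j^*<T$. Then $u^*$ solves Problem 1, and its number of switches $N^*$ is integrable.
\end{enumerate}
\end{thm}

\begin{proof}
\textbf{Step 1} (The family is a verification family). In Proposition~\ref{prop:stop} we have $v=\Psi y=y$, so d) is part (iii) of that proposition. By~\eqref{eq:Y}, $Y^p$ is c\`adl\`ag and can jump only when $A^p$ does. It is a supermartingale by part (ii), and non-negative by part (iii). Property b) holds because $|Y^p_s|\le\|V\|$. Property c) and the statement on $y(\cdot,x)$ in a) follow from $y\in\mcC_+$ by dominated convergence.

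It remains to consider $\gamma_l\uparrow\gamma$ in $\mcT$. We have $Y^p_{\gamma_l}\to Y^p_\gamma$ unless $A^p$ jumps in every interval $(\gamma_l,\gamma]$. This event has probability at most $\inf_l\Lambda\E[\gamma-\gamma_l]=0$. Hence $\E[Y^p_{\gamma_l}]\to\E[Y^p_\gamma]$, which completes a).

\textbf{Step 2} (Uniqueness). Let $\tilde y$ be the diagonal of another verification family. It is a fixed point of $\Psi$ and is regular by Lemma~\ref{lem:reg}. Apply~\eqref{eq:forget} to the constant sequences $y$ and $\tilde y$, in both orders, with $\eta=\|y\|+\|\tilde y\|$. Letting $k\to\infty$ gives $y(t,x)=\tilde y(t,x)$ a.s.\ for each $(t,x)$. By regularity $y=\tilde y$ everywhere, outside one null set. By d) and right continuity, corresponding members of the two families are indistinguishable.

\textbf{Step 3} (Optimality). By right continuity, $y=\mcM y$ at $(\tau^*_j,X^{p^*_{j-1}}_{\tau^*_j})$ when $j\le N^*$. Since $\Sigma_\vecb(t,x)=x$ and $c_{\vecb,\vecb}\ge\epsilon$, this forces $\beta^*_j\ne\beta^*_{j-1}$. So $u^*\in\mcU$.

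For any $u\in\mcU$, Proposition~\ref{prop:stop}(ii) and the inequality $y\ge\mcM y$ give
\begin{align*}
\E[y(p_{j-1})]&\ge\E\Big[\int_{\sigma_{j-1}}^{\sigma_j}\psi(r,X^u_r)dr+y\big(\sigma_j,X^{p_{j-1}}_{\sigma_j}\big)\Big]\\
&\ge\E\Big[\int_{\sigma_{j-1}}^{\sigma_j}\psi(r,X^u_r)dr-\ett_{[j\le N]}c_{\beta_{j-1},\beta_j}(\tau_j)+y(p_j)\Big].
\end{align*}
For $u^*$ both are equalities, the first by the choice of $\tau^*_j$ and the second by the choice of $\beta^*_j$. The variable $y(p_0)=Y^{p_0}_0$ is $\mcF_0$-measurable, hence constant. Summing over $j\le k$ gives
\begin{equation}\label{eq:tele}
Y^{p_0}_0\ge\E\bigg[\int_0^{\sigma_k}\psi(r,X^u_r)dr-\sum_{j=1}^{k\wedge N}c_{\beta_{j-1},\beta_j}(\tau_j)+y(p_k)\bigg],
\end{equation}
with equality for $u^*$. The expected total cost of $u^*$ is therefore at most $\E[R_0+\|y\|]$, and $\E[N^*]<\infty$ by~\eqref{eq:loop}.

Suppose that $N<\infty$ a.s. Since $y(p_k)=\Upsilon(X^u_T)$ for $k>N$, the right side of~\eqref{eq:tele} tends to $J(u)$, by dominated convergence for the rewards and monotone convergence for the costs. All other controls have $J(u)=-\infty$. Hence $J(u)\le Y^{p_0}_0=J(u^*)$ for all $u\in\mcU$.
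\end{proof}

\section{Existence}\label{sec:exist}
Only the fixed point assumed in Theorem~\ref{thm:ver} is still missing, and Lemma~\ref{lem:comp} supplies it.

\begin{prop}\label{prop:fix}
The iterates $f_0:=0$, $f_{k+1}:=\Psi f_k$ converge in $\mcC(E)$ to a fixed point $y\in\mcC_+$ of $\Psi$.
\end{prop}

\begin{proof}
All the iterates lie in $\mcC_+$. Taking $\delta=1$ and $\eta=0$ in~\eqref{eq:comp} gives $f_l(t,x)\le\E[R_0|\mcG_t]$ for every $l$. We may thus apply~\eqref{eq:forget} with $\eta=R_0$ to the sequences $(f_{k+l})_{k\geq0}$ and $(f_k)_{k\geq0}$, in both orders. This gives $|f_{k+l}-f_k|(t,x)\le\E[\eta_k|\mcG_t]$, where $\eta_k$ does not depend on $l$. By continuity and Doob's inequality,
\[
\sup_{l\ge0}\E\big[\|f_{k+l}-f_k\|^2\big]\le4\E[\eta_k^2]\to0.
\]
So $(f_k)$ has a limit $y\in\mcC_+$. Since $|\Psi y-f_{k+1}|(t,x)\le\E[\|y-f_k\|\,|\,\mcG_t]$, we conclude that $\Psi y=y$.
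\end{proof}

Theorem~\ref{thm:ver} and Proposition~\ref{prop:fix} together prove the main result, which contains Theorems 3.3 and 4.6 of~\cite{Per}.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{ass:data} and~\ref{ass:model} hold, with the rewards normalized as in Remark~\ref{rem:pos}. Then there is a verification family, unique up to indistinguishability, and its diagonal is $\bbF$-adapted and jointly continuous. The value of Problem 1 is $Y^{p_0}_0$. It is attained by the control $u^*$ of Theorem~\ref{thm:ver}(ii), which makes an integrable number of switches.\qed
\end{thm}

\end{document}
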